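# On Factoring Strongly η-Monotone Kernels: Every Bi-Lipschitz Map of the Plane Is a Composition of Near-Isometries

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The kernels of the (A, η, m)-proximal point framework, namely the Lipschitz operators that are strongly η-monotone for some Lipschitz η, are exactly the bi-Lipschitz maps. In this paper it is proved that, for 0 < ε < 1, every L-bi-Lipschitz map of the Euclidean plane into itself is a composition of at most $C(L)\varepsilon^{-3}$ maps that are (1+ε)-bi-Lipschitz. No smoothness is assumed and no exceptional set is removed. This settles the planar case of the bi-Lipschitz factorization problem. In particular, every kernel on the plane is a finite composition of kernels whose condition numbers are as close to 1 as desired.

**Keywords:** Strongly η-Monotone Operator; Composite Kernel; Bi-Lipschitz Factorization; Near-Isometry; Barycentric Extension

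## 1. Introduction

Generalized proximal point methods replace the identity in the resolvent by a nonlinear kernel A. Lan [1] introduced the (A, η)-monotone operators, and Verma [2] studied over-relaxed iterations with a nonlinear kernel. In the η-monotone setting, A is κ-Lipschitz and α-strongly η-monotone, and η is τ-Lipschitz. The estimates then carry the factor κτ/α ≥ 1, which equals 1 in the classical theory. Li [3] considered an iteration governed by a composite kernel $A\circ B$, for which the factors belonging to A and B multiply. This suggests a converse question: is every kernel a composition of kernels for which the factor is almost 1?

On the other hand, kernels are the same thing as bi-Lipschitz maps, so this is a long-standing question of geometric function theory, related to John's theory of small strain [4]. Planar quasiconformal maps factor into maps of small dilatation, but those factors need not be Lipschitz. Freedman and He [5] and Gutlyanskii and Martio [6] estimated the number of bi-Lipschitz factors needed for a logarithmic spiral. Fletcher and Markovic [7] factored $C^1$ diffeomorphisms of spheres. David, Romney and Schul [8] factored general bi-Lipschitz maps of a cube outside a set of small measure. To our knowledge, the problem for general maps has remained open in the plane.

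The purpose of this paper is to solve the following problem.

Given an L-bi-Lipschitz map $f:\mathbb R^2\to\mathbb R^2$ and ε > 0, find (1+ε)-bi-Lipschitz maps $A_1,\dots,A_N$ of $\mathbb R^2$ such that

$$f=A_N\circ\cdots\circ A_1. \tag{1}$$

Theorem 3.1 does this with $N\le C(L)\varepsilon^{-3}$ for 0 < ε < 1. We approximate f in infinitely many stages, each of bounded cost. One stage can cross arbitrarily many scales at points where f is nearly affine along a line. As a result, the number of stages that a point needs has bounded mean oscillation along chord-arc curves. This allows all stages to be run simultaneously while the accumulated strain is slowly released.

Several ingredients are borrowed. The smoothing is that of Douady and Earle [9], and the isotopy in Lemma 2.4 is that of Earle and McMullen [10]. Energy increments along lines appear in Burago and Kleiner [11]. Prescribing derivatives on sets that are small along curves is an idea of Alberti, Csörnyei and Preiss [12]. The cutting of closed curves follows Hernandez and Spector [13].

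The following example shows that the factors cannot all be taken strongly monotone in the ordinary sense.

**Example 1.1.** The spiral $f(z)=z|z|^{i}$, $f(0)=0$, is bi-Lipschitz on $\mathbb C$. For a continuous strongly monotone B, the argument of $(B(x)-B(y))/(x-y)$ has a continuous branch in $(-\pi/2,\pi/2)$. For a finite composition of such maps it is therefore bounded. For f and y = 0 it equals $\log|x|$, up to a constant. Hence f is not such a composition.

## 2. Preliminaries

We identify $\mathbb R^2$ with $\mathbb C$. A map f is *L-bi-Lipschitz* if $L^{-1}|x-y|\le|f(x)-f(y)|\le L|x-y|$. Such a map of the plane is onto, by invariance of domain.

**Definition 2.1.** A map $A:\mathbb C\to\mathbb C$ is a *kernel with condition number* κτ/α if it is κ-Lipschitz and, for some $\eta:\mathbb C\times\mathbb C\to\mathbb C$,

$$|\eta(x,y)|\le\tau|x-y|,\qquad \langle A(x)-A(y),\eta(x,y)\rangle\ge\alpha|x-y|^2,$$

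where κ, τ, α > 0.

**Remark 2.1.** A kernel satisfies $|A(x)-A(y)|\ge(\alpha/\tau)|x-y|$, so a positive multiple of it is $\sqrt{\kappa\tau/\alpha}$-bi-Lipschitz. Conversely, any positive multiple A of an L-bi-Lipschitz map is a kernel with condition number $L^4$, for $\eta(x,y)=A(x)-A(y)$.

Until Theorem 3.1, all homeomorphisms preserve orientation. A *modulus* is a nondecreasing function ω with ω(0+) = 0.

**Definition 2.2.** A *gauge* is a 1-Lipschitz function $r:\mathbb C\to[0,\infty)$. Write $Z(r)=\{r=0\}$.

i) A subset of $\{r>0\}$ is *r-separated* if $|p-q|\ge\min(r(p),r(q))$ for all distinct p, q in it. A *net* for r is the union of Z(r) and a maximal r-separated set.

ii) A *frame* for r, with constant K, is a closed set $E\supset Z(r)$ with two properties. Each $p\in E\setminus Z(r)$, called a *puncture*, has distance at least r(p)/K from the rest of E. For each $z\notin Z(r)$, the disc of radius Kr(z) about z contains two points of E that are at least r(z)/K apart.

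iii) A map g is *r-regular* if it is K-bi-Lipschitz, is $C^1$ off Z(r), and satisfies there

$$|Dg(x)-Dg(y)|\le\omega\big(|x-y|/r(x)\big)\quad\text{for }|x-y|\le r(x)/2.$$

iv) An *(r, r′)-path* is a family $(g_t)_{0\le t\le1}$ of uniformly r′-regular maps with

$$|g_t-g_0|\le Kr,\qquad \operatorname{Lip}(g_t-g_s)\le\omega(|t-s|).$$

A conclusion is *controlled* if its constants and moduli depend only on those in the hypotheses.

**Remark 2.2.** The following elementary facts will be used.

1) A net is a frame with constant 7. Indeed, given $z\notin Z(r)$, maximality gives a puncture p with $|z-p|<\min(r(z),r(p))$. A point at distance r(p) from p either lies in the net or, by maximality, supplies a second puncture.

2) Suppose u is continuous, K-Lipschitz on a closed set Z, and $C^1$ off Z with $|Du|\le K$. Then u is K-Lipschitz. To see this, split a segment at its first and last points in Z.

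3) If g is r-regular and δ > 0, there is a *mollification* $\hat g$ with $|\hat g-g|\le\delta r$, $\operatorname{Lip}(\hat g-g)\le\delta$, and $|D^2\hat g|\le C/r$ off Z(r). Here C depends only on δ and the regularity data. Take a Whitney partition of unity on discs $B(z_i,r(z_i)/4)$, and convolve g on each disc at a sufficiently small fixed fraction of its radius.

4) If h is K-bi-Lipschitz and $|h-\mathrm{id}|\le Kr$, then $r\circ h$ is comparable with r. Indeed, for y = h(x) we have both $|x-y|\le Kr(x)$ and $|x-y|\le K|y-h(y)|\le K^2r(y)$.

The next lemma collects the published results that we need.

**Lemma 2.1.** 1) ([9]) Let h be a homeomorphism of the unit circle and let $m_z$ be harmonic measure at $z\in\mathbb D$. There is a unique point $w=\operatorname{ex}(h)(z)\in\mathbb D$ with

$$\int\frac{h-w}{1-\bar wh}\,dm_z=0.$$

The map ex(h) is a diffeomorphism of $\mathbb D$ with boundary values h. The construction commutes with Möbius automorphisms on both sides. If $h_k\to h$ uniformly, then $\operatorname{ex}(h_k)\to\operatorname{ex}(h)$ locally with all derivatives. If h has a Q-quasiconformal extension, then ex(h) is Q′(Q)-quasiconformal.

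2) ([14]) If pointed hyperbolic plane domains converge in the sense of Carathéodory to a hyperbolic domain, their normalized universal coverings converge locally uniformly.

3) ([15]) Every measurable μ with $\|\mu\|_\infty<1$ is the Beltrami coefficient of a quasiconformal homeomorphism w of $\mathbb C$, unique up to a similarity. Where μ is locally Lipschitz, w is a $C^1$ diffeomorphism and satisfies interior $C^{1,1/2}$ estimates. The Q-quasiconformal maps of $\mathbb C$ fixing 0 and 1 form a compact family. So do those of the closed disc fixing 0.

**Definition 2.3.** Let E be a closed set with at least two points, and let w be a quasiconformal homeomorphism of $\mathbb C$. Put $w^E=w$ on E. On a component Ω of $\mathbb C\setminus E$, lift $w:\Omega\to w(\Omega)$ to $\tilde w:\mathbb D\to\mathbb D$, and let $w^E$ be the projection of $\operatorname{ex}(\tilde w|_{\partial\mathbb D})$.

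The bijection $w^E$ does not depend on the lifts, and the construction commutes with similarities. A quasiconformal map of $\mathbb D$ with identity boundary values has bounded hyperbolic displacement. Hence $w^E(z)$ is joined to w(z) by a geodesic of controlled hyperbolic length, depending continuously on $z\notin E$. Likewise, $(w^E)^{-1}\circ w$ has controlled hyperbolic displacement.

**Lemma 2.2.** Let v and w be quasiconformal and equal on E. Remove from $\mathbb C\setminus E$ a locally finite family of discs with disjoint closures, each centred at a point of E and with no other point of E in its closure. Suppose that, for the remaining z, one can choose continuously a homotopy class of paths from v(z) to w(z) in $\mathbb C\setminus w(E)$, with representatives of bounded hyperbolic length. Then $v^E=w^E$.

**Proof.** The choice of classes extends over each punctured disc, which deformation retracts onto its boundary. It therefore determines lifts $\tilde v,\tilde w$ that are at bounded distance outside the preimages of the discs. Each component of these preimages lies in a horodisc, so no hyperbolic half-plane is covered by them. Thus $\tilde v$ and $\tilde w$ have the same boundary values. □

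**Lemma 2.3.** Let $E_k$ be frames for $r_k$ with a common constant, and let $w_k,w$ be Q-quasiconformal. Suppose that $r_k\to r$ and $w_k\to w$ locally uniformly, and that $E_k\to E$ as closed sets. Then $w_k^{E_k}\to w^E$ in $C^1$ on compact subsets of $\{r>0\}$, and $w^E$ has positive Jacobian there.

**Proof.** Let $r(z)>0$ and $z\notin E$. The set E has at least two points. The complementary components containing z converge in the sense of Carathéodory, and so do their images. By Lemma 2.1, the coverings, the lifts and their barycentric extensions converge. This proves the assertion near z.

It remains to treat punctures. Use the upper half-plane, with the cusp generated by $z\mapsto z+1$ on both sides. The lifted boundary map is $h(x)=x+a+u(x)$, where $a$ is real and u is 1-periodic with mean zero and $|u|\le1$. For $z=x_0+iy$ put

$$h_z(x)=x+u(x_0+yx)/y.$$

Then $\operatorname{ex}(h)(z)=x_0+a+y\operatorname{ex}(h_z)(i)$. As $y\to\infty$, we have $h_z\to\mathrm{id}$ uniformly. So $\operatorname{ex}(h_z)(i)\to i$ and $D\operatorname{ex}(h)(z)\to I$, uniformly in h and $x_0$.

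The point $\operatorname{ex}(h_z)(i)$ is the zero of

$$w\mapsto\int\frac{h_z(x)-w}{h_z(x)-\bar w}\,\frac{dx}{1+x^2}.$$

At w = i this integral is $O(y^{-2})$: expand to first order in u/y and integrate by parts, using that u has a bounded primitive. Near i, its derivative in w tends to the corresponding derivative for the identity map, which is invertible. Consequently

$$\operatorname{ex}(h)(z)=z+a+O(1/y).$$

In the coordinate $e^{2\pi iz}$, the induced map is therefore $C^1$ at 0. Its derivative tends to $e^{2\pi ia}$ there, at a rate independent of h.

Finally, let $\Pi_k:\mathbb D\to\mathbb C$ be the covering written in this coordinate, with $\Pi_k(0)=p_k$ the puncture. Choose $q_k\in E_k$ with $|q_k-p_k|$ bounded above and below. Then $\Pi_k$ is subordinate to the corresponding covering of $\mathbb C\setminus\{p_k,q_k\}$, so the $\Pi_k$ form a normal family. A branch of $\Pi_k^{-1}$ exists on a fixed disc about $p_k$, so $|\Pi_k'(0)|$ is bounded below. The same holds in the image.

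Thus the derivatives $Dw_k^{E_k}$ are equicontinuous at the punctures, where they are similarities of size bounded above and below. Together with the convergence away from the punctures, this proves the lemma. □

**Lemma 2.4.** Let E be a frame for r. The following conclusions are controlled.

1) If f is bi-Lipschitz, then $f^E$ is r-regular and $|f^E-f|\le Cr$.

2) If f and h are bi-Lipschitz, then $\operatorname{Lip}(f^E-h^E)\le\omega(\operatorname{Lip}(f-h))$.

3) If g is r-regular, then an (r, r)-path joins g to $g^E$.

**Proof.** Suppose that one of the pointwise estimates off Z(r) fails along a sequence. Translate and rescale so that it fails at the origin, with $r_k(0)=1$, and normalize the maps to fix 0. A subsequence satisfies the hypotheses of Lemma 2.3, which gives a contradiction.

This proves the bounds on $f^E-f$, on $Df^E$ and its inverse, on the oscillation of $Df^E$, and on $Df^E-Dh^E$. In particular, $f^E$ is a continuous bijection and hence a homeomorphism. Remark 2.2(2), applied also to its inverse, gives 1) and 2).

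For 3), join g to a close mollification $\hat g$ by a segment. By 1) and 2), this also joins $g^E$ to $\hat g^E$. Let μ be the Beltrami coefficient of $\hat g$, let $w_t$ have coefficient tμ, and put

$$\chi_t=(w_t^E)^{-1}\circ w_t,\qquad g_t=\hat g^E\circ\chi_t.$$

Then $g_0=\hat g^E$, $g_1=\hat g$, and $\chi_t$ fixes E. The hyperbolic displacement of $\chi_t$ is bounded. Comparing with the hyperbolic metric of the plane minus the two points in Definition 2.2(ii), we get

$$|\chi_t(z)-z|\le C\min\{r(z),\,r(\chi_t(z))\}. \tag{2}$$

Rescale along a sequence as before, take $t_k-s_k\to0$, and normalize $w_{t_k},w_{s_k}$ to fix 0 and 1. Along a subsequence they have the same limit, since the dilatation of $w_{t_k}\circ w_{s_k}^{-1}$ tends to 1. On compact subsets of $\{r>0\}$ their coefficients are uniformly Lipschitz, so the convergence there is in $C^1$, to a diffeomorphism.

By (2) and Lemma 2.3, $g_{t_k}$ and $g_{s_k}$ have a common $C^1$ limit near 0, with positive Jacobian. This gives all the derivative estimates required of an (r, r)-path. The global estimates follow from (2) and Remark 2.2(2). □

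**Remark 2.3.** Let $E\subset E'$ be frames for r and θr respectively, where 0 < θ ≤ 1, and let f be bi-Lipschitz. The geodesics from f(z) to $f^{E'}(z)$ shrink to points at the punctures in $E'\setminus E$. Their hyperbolic length decreases when those punctures are filled in. Lemma 2.2 gives $(f^{E'})^E=f^E$. By Lemma 2.4, a controlled (r, r)-path therefore joins $f^E$ to $f^{E'}$.

## 3. Algorithm and Factorization

In this section f is L-bi-Lipschitz, and "controlled" means depending only on L. The first lemma is the step that crosses arbitrarily many scales at bounded cost.

**Lemma 3.1.** There are ν, c ∈ (0, 1), depending only on L, with the following property. Let F be a net for a gauge σ and let |e| = 1. Define

$$k(x)=\inf\big\{k\ge0:\ \exists a\in\mathbb C,\ |f(x+te)-f(x)-ta|\le\nu(|t|+k)\ \text{ for all real }|t|\le\sigma(x)\big\}. \tag{3}$$

For each puncture p of F, call $D_p=\{x:|x-p|\le c\sigma(p)\}$ a *core*. Then there are a gauge $r'\le\sigma/2$ and a net E′ for r′ such that

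i) $r'\le k$ on every core;

ii) a controlled (σ, r′)-path joins $f^F$ to $f^{E'}$.

**Proof.** Extend F to a net $F_1$ for $\theta_1\sigma$, and put $g=f^{F_1}$ and $\varphi=g^{-1}\circ f$. By Lemma 2.4 we can fix $\theta_1=\theta_1(L)$ so that

$$|\varphi-\mathrm{id}|\le\sigma/1000.$$

The map φ fixes F. We shall choose ν small, and then c small. In this proof C and Λ depend on L but not on ν or c. Put $T=\nu^{-2}$ and $R=\nu^{-3/2}$.

*(a) Normalization.* Near a puncture p, use the coordinate that sends p to 0 and $p+c\sigma(p)e$ to 1, in both the source and the target of φ. Measure all lengths in the unit cσ(p). Then $D_p$ is the closed unit disc and φ(0) = 0.

Call p *active* if k < 1 somewhere in $D_p$, and assume that this is the case. Taking t = T in (3) shows that the vectors $a$ belonging to points of $D_p$ with k < 1 differ by at most Cν, and that $C^{-1}\le|a|\le C$. For small c, the derivative of $g^{-1}$ varies by at most ν on the disc of radius CT about g(p).

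Hence there is $b\in\mathbb C$, with $C^{-1}\le|b|\le C$, such that $\Phi=\varphi/b$ is Λ-bi-Lipschitz and

$$|\Phi(x+t)-\Phi(x)-t|\le\nu_1(|t|+k(x)),\qquad |t|\le T, \tag{4}$$

whenever $x\in D_p$ and k(x) < 1. Here $\nu_1=C\nu\ge\nu$.

For every $x\in D_p$, let $k_1(x)$ be the least nonnegative number that can replace k(x) in (4). It is continuous in x. Define the gauge

$$\rho(z)=\rho_p(z)=\min_{x\in D_p}\big(k_1(x)+|z-x|\big).$$

A minimizer x satisfies $k_1(x)=\rho(x)\le\rho(z)$.

*(b) A new frame.* Let Y be the set of y with |y| ≤ 21 and

$$|\Phi(y+t)-\Phi(y)-t|\le\nu_1(|t|+50\rho(y)),\qquad|t|\le T/2. \tag{5}$$

It contains Z(ρ) and all minimizers. Let $E_p$ be the union of Z(ρ) and a maximal (ρ/10)-separated subset of $Y\setminus Z(\rho)$. Each $y\in Y$ is within ρ(y)/10 of $E_p$. Hence every z is within 1.1ρ(z) of $E_p$.

Suppose $0<d=\rho(z)\le1$. Let x be a minimizer for z and put y = x + 20d, so that ρ(y) ≤ 21d. If ρ(y) ≥ d, two applications of (4), with $k_1$ in place of k, show that $y\in Y$. In either case y is within 2.1d of $E_p$. So $E_p$ has two points within 24d of z that are at least 15d apart.

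In the original units, put $\rho^*=\min(\sigma,\inf_p\rho_p)$, the infimum being over active p. Let $E^*$ be obtained from F by replacing each active p by $E_p$. Near $E_p$ we have $\rho^*=\rho_p$. Except at the points where some $\rho_p$ is less than one local unit, which were just treated, $\rho^*$ is comparable with σ, with constants depending on c. Thus $E^*$ is a controlled frame for $\rho^*$.

Put $r'=c\rho^*/2$ and extend $E^*$ to a net E′ for r′. If $x\in D_p$ and k(x) < cσ(p), then $r'(x)\le\rho_p(x)\le k(x)$. At the other points of $D_p$ we have $r'(x)\le c\sigma(p)\le k(x)$. This proves i).

*(c) A convex constraint.* Return to the local coordinate. Let $y\in E_p$, $z-y=s+ih$ and $d=|z-y|>0$, where

$$\rho(y)/30\le d\le T/(2\Lambda).$$

Write $w=\Phi(z)-\Phi(y)$. For $|t|\le\Lambda d$, the right side of (5) is at most $\nu_2d$, where $\nu_2=(\Lambda+1500)\nu_1$. Comparing z with y + s and with y + Re w gives

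$$|w-s|\le\Lambda|h|+\nu_2d,\qquad|\operatorname{Im}w|\ge|h|/\Lambda-\nu_2d. \tag{6}$$

Let z run over the circle |z − y| = d. On each of the two arcs where $|h|>\Lambda\nu_2d$, the number Im w has constant sign. On the two remaining short arcs, w is close to d and to −d respectively. Since w winds once positively around 0, the sign of Im w on the long arcs is that of h.

Put $\nu_3=(\Lambda^2+2)\nu_2$. Using the first inequality of (6) on the short arcs, we obtain $\operatorname{sgn}(h)\operatorname{Im}w\ge|h|/\Lambda-\nu_3d$ on the whole circle. Since d ≤ |s| + |h|, it follows for small ν that

$$\Phi(z)-\Phi(y)\in\{M(z-y):M\in\mathcal C\}, \tag{7}$$

where $\mathcal C$ is the set of real matrices with

$$|M_{11}-1|\le\nu_3,\quad|M_{21}|\le\nu_3,\quad|M_{12}|\le2\Lambda,\quad\frac1{2\Lambda}\le M_{22}\le2\Lambda.$$

This set is convex and contains I. For small ν its members have determinant at least 1/(4Λ).

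Define ψ = Φ on $E_p$ and ψ = id on $\{|z|\ge R\}$. Then ψ satisfies (7) for all pairs in its domain. For a mixed pair this holds because |Φ(y) − y| ≤ C, while $\mathcal C\xi$ contains the disc of radius $\nu_3|\xi|$ about ξ.

Let $H_i$ be the support function of the rectangle of i-th rows of $\mathcal C$. Extend the coordinates of ψ by McShane's formula

$$\psi_i(z)=\inf_y\big(\psi_i(y)+H_i(z-y)\big).$$

The extension satisfies (7) for all pairs in the plane. By convexity, so does $\psi_t=(1-t)\,\mathrm{id}+t\psi$ for $0\le t\le1$. In particular, these maps are uniformly bi-Lipschitz.

*(d) Matching the winding.* Let ϑ(z) be the continuous branch of log(φ(z)/z), $z\ne0$, that is small on the circle |z| = 1/(10c). By (4), $\varphi(R)/R=b(1+O(\nu))$. Choose the value β of log b that is close to ϑ(R). Since $|D\vartheta|\le C/|z|$, we have $|\beta|\le C\log(1/c)$.

Let χ equal 1 on [0, R], vanish on [CR, ∞), and be affine in the logarithm in between, where $\log C\ge1+2|\log|b||$. Define

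$$\Psi_t(z)=e^{t\beta}\psi_t(z)\quad(|z|\le R),\qquad\Psi_t(z)=ze^{t\beta\chi(|z|)}\quad(|z|\ge R).$$

For small c, the supports belonging to different active punctures are disjoint. Combining them gives a controlled family of bi-Lipschitz maps $\Psi_t$ of the plane. It satisfies $\Psi_0=\mathrm{id}$, and $\Psi_1=\varphi$ on $E^*$.

*(e) The homotopy class.* Remove the discs $B(y,\rho(y)/30)$ about the punctures of each $E_p$, and the discs B(p, σ(p)/10) about the inactive p. For the remaining $z\notin E^*$, join φ(z) to $\Psi_1(z)$ as follows.

For |z| ≤ R near an active p, use the straight segment. By (7) and convexity, its distance from φ(y) is at least |z − y|/C for every $y\in E_p$. Its length is at most $C\operatorname{dist}(z,E_p)$.

For R ≤ |z| ≤ 1/(10c), use the path

$$t\mapsto z\exp\big((1-t)\vartheta(z)+t\beta\chi(|z|)\big).$$

Its modulus lies between |φ(z)| and $|\Psi_1(z)|$, so its distance from $\varphi(E^*)$ is at least |z|/C.

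Everywhere else, use the segment from φ(z) to z. Its length is at most σ(z)/1000, and its distance from $\varphi(E^*)$ is at least σ(z)/20.

On the outer circle the two prescriptions are short paths with the same endpoints, so they are homotopic. On |z| = R they are homotopic at z = R by the choice of β, and hence at every point of that circle. All these paths have bounded hyperbolic length, because the hyperbolic density is at most twice the reciprocal of the distance to the boundary. The same holds after applying the bi-Lipschitz map g. Lemma 2.2 gives

$$(g\circ\Psi_1)^{E^*}=f^{E^*}.$$

Finally, consider the chain

$$f^F\ \longrightarrow\ g\ \longrightarrow\ g^{E^*}\ \longrightarrow\ f^{E^*}\ \longrightarrow\ f^{E'}.$$

The first and last arrows come from Remark 2.3, and the second from Lemma 2.4(3). The third is $(g\circ\Psi_t)^{E^*}$. Since g is σ-regular, $g\circ\Psi_t$ is uniformly continuous in t in the Lipschitz seminorm, so Lemma 2.4(1) and (2) apply. Each arrow is a controlled (σ, r′)-path. This proves ii). □

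Next we place the cores so that no segment in direction e can avoid them.

**Lemma 3.2.** There is θ = θ(c) ∈ (0, 1) such that, for any unit vector e, every net E for r extends to a net F for σ = θr with the following property. If r(x) > 0, then there are a puncture p of F and a real t with

$$|t|\le r(x),\qquad|x+te-p|\le c\sigma(p)/4,\qquad r(p)\ge r(x)/2. \tag{8}$$

**Proof.** Let $Q_p$ be the rectangle centred at p with half-length r(p)/100 in direction e and half-width cσ(p)/100. Choose a maximal set $X\subset\mathbb C\setminus E$ such that $X\cup(E\setminus Z(r))$ is σ-separated and the $Q_p$, $p\in X$, are disjoint.

Consider the segment $\{x+te:|t|\le r(x)/100\}$. By comparison of areas, at most C/c points of $X\cup E$ lie within 2σ(x) of it, where C is absolute. For small θ, the segment therefore contains a point y at distance more than 2σ(x) from $X\cup E$. By maximality, $Q_y$ meets some $Q_p$ with $p\in X$. This gives (8). Now extend $X\cup E$ to a net for σ. □

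**Algorithm 3.1.** *Step 1.* Choose a constant gauge $r_0\equiv R_0>0$, a net $E_0$ for it, and a positive integer q. Set n = 0.

*Step 2.* Put $e_n=\exp(2\pi in/q)$ and $\sigma_n=\theta r_n$. Extend $E_n$ to a net $F_n$ by Lemma 3.2.

*Step 3.* Apply Lemma 3.1 to $\sigma_n,F_n,e_n$. Denote the function (3) by $k_n$, and the resulting gauge and net by $r_{n+1}$ and $E_{n+1}$.

*Step 4.* Increase n by one and go to Step 2.

**Remark 3.1.** We have $r_{n+1}\le r_n/2$. By Remark 2.3 and Lemma 3.1, a controlled $(r_n,r_{n+1})$-path joins $f^{E_n}$ to $f^{E_{n+1}}$. The constants do not deteriorate with n, because every stage starts from a net and from the original map f.

Put $Z_n=Z(r_n)$, and define the *depth* of a point by

$$\operatorname{dep}(x)=\inf\{n:x\in Z_n\}\in\{1,2,\dots,\infty\}.$$

An *arc* will mean a curve γ, parametrized by length, with $|\gamma(s)-\gamma(s')|\ge|s-s'|/100$.

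**Lemma 3.3.** For a suitable q = q(L) the following holds. If γ is an arc of length at most ℓ and $r_n\le2\ell$ on γ, then

$$\int_\gamma(\operatorname{dep}-n)_+\,ds\le C(L)\,\ell. \tag{9}$$

In particular, the depth is finite almost everywhere.

**Proof.** Let ℓ′ be the length of γ. After $\lceil\log_2(2\ell/\ell')\rceil$ further stages the gauge is at most ℓ′ on γ. These stages contribute at most Cℓ to (9). So we may assume that $r_n\le\ell'=\ell$ on γ.

Put $\Gamma=(\gamma,f\circ\gamma)$, and let λ > 0 be small. Let $\mathcal W_n$ be the family of maximal dyadic intervals $I\subset[0,\ell]$ with $|I|\le\lambda\min_I r_n\circ\gamma$. They cover $\{r_n\circ\gamma>0\}$. By maximality, $r_n\circ\gamma\le4|I|/\lambda$ on I.

Let $\Gamma_n$ be obtained from Γ by affine interpolation on each $I\in\mathcal W_n$. Then $|\Gamma-\Gamma_n|\le C\lambda\,r_n\circ\gamma$. The derivatives $\Gamma_n'$ form a bounded martingale. Hence the energies $\mathcal E_n=\int|\Gamma_n'|^2$ are at most Cℓ, and

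$$\mathcal E_{n+m}-\mathcal E_n=\int|\Gamma'_{n+m}-\Gamma'_n|^2.$$

Take q ≥ 2π/λ, and take m large in terms of q and λ. Let $I\in\mathcal W_n$, and write $\Gamma_n'=V=(v,w)$ on I, so that |v| ≥ 1/100. Suppose that

$$\int_I|\Gamma'_{n+m}-V|^2\le\lambda^3|I|. \tag{10}$$

We claim that γ maps a fixed proportion of I into $Z_{n+m}$.

By the Hardy–Littlewood maximal theorem, there is $S\subset I$ with $|I\setminus S|\le C\lambda|I|$ on which the maximal function of $|\Gamma'_{n+m}-V|\mathbf 1_I$ is at most λ. We may also require that S has distance at least λ|I| from the endpoints of I. Let $s\in S$ and x = γ(s). Since $r_{n+m}$ is 1-Lipschitz,

$$|\Gamma(s+u)-\Gamma(s)-uV|\le C\lambda\big(|u|+r_{n+m}(x)\big),\qquad|u|\le\lambda|I|.$$

Choose j with n + m/2 ≤ j < n + m and $|e_j-v/|v||\le\lambda$. For large m we have $101r_j\le\lambda|I|$ on γ(I). For $|t|\le r_j(x)$, put u = t/|v|. Using that f is Lipschitz, we get

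$$|\gamma(s+u)-x-te_j|+\Big|f(x+te_j)-f(x)-\frac{tw}{|v|}\Big|\le C\lambda\big(|t|+r_{n+m}(x)\big). \tag{11}$$

If Cλ ≤ ν/2, this gives $k_j(x)\le r_{n+m}(x)/2$. If moreover x lies in a core of stage j, then

$$r_{n+m}(x)\le r_{j+1}(x)\le k_j(x)\le r_{n+m}(x)/2,$$

and so $x\in Z_{n+m}$.

Let U be the set of $s\in I$ for which γ(s) lies in $Z_j$ or in a core of stage j. Take $s\in S\setminus U$. For small λ, (8) and (11) show that U contains an interval of length $c\theta r_j(x)/4$ within distance $101r_j(x)$ of s. Thus the maximal function of $\mathbf 1_U$ is bounded below on $S\setminus U$. The weak type inequality gives $|U|\ge c_1|I|$, with $c_1>0$ independent of λ. Fixing λ small enough, we obtain $|S\cap U|\ge c_1|I|/2$. This proves the claim.

Let $b_n=|\{r_n\circ\gamma>0\}|$. Sum over the intervals that satisfy (10) and over those that do not. This gives

$$b_n\le C(b_n-b_{n+m})+C(\mathcal E_{n+m}-\mathcal E_n).$$

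The same holds for all later indices. Summation yields $\sum_{i\ge n}b_i\le C\ell$, which is (9). □

**Theorem 3.1.** For every L ≥ 1 there is C(L) such that, for 0 < ε < 1, the following hold.

1) Every L-bi-Lipschitz map $f:\mathbb R^2\to\mathbb R^2$ is a composition of at most $C(L)\varepsilon^{-3}$ maps of $\mathbb R^2$ onto itself that are (1+ε)-bi-Lipschitz.

2) Every kernel on $\mathbb R^2$ with condition number at most $L^2$ is a composition of at most $C(L)\varepsilon^{-3}$ kernels with condition numbers at most 1+ε, each with its own η.

**Proof.** By Remark 2.1, assertion 2) follows from 1). After a reflection and a translation, we may assume that f preserves orientation and fixes 0. Below, C depends only on L. It suffices to find, for all large integers m, at most $Cm^3$ factors that are (1 + C/m)-bi-Lipschitz.

*(a) A long path.* Run Algorithm 3.1. On each path of Remark 3.1, select a bounded number of maps, including the endpoints, so that consecutive maps are close in the Lipschitz seminorm. Mollify them, using $r_n$ for $f^{E_n}$ and $r_{n+1}$ for the intermediate maps. Join the results by segments.

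This gives C-bi-Lipschitz maps $f_s$, s ≥ 0, with $\operatorname{Lip}(\partial_sf_s)\le C$ and

$$|f_s-f|+|\partial_sf_s|\le Cr_n\quad(s\ge n),\qquad|D^2f_s|\le C/r_n\ \text{ off }Z_n\quad(s\le n). \tag{12}$$

Here $\partial_s$ is the right derivative. These properties persist when f and all $f_s$ are composed on the left with $f_0^{-1}$. Until part (e), we therefore assume that $f_0=\mathrm{id}$.

*(b) Running all stages at once.* Put $P=m^2$. For 0 ≤ t ≤ 1 and j ≥ 0, define

$$g_j=f_{jP}^{-1}\circ f_{(j+t)P},\qquad M_j(x)=Dg_j\big(g_{j+1}(x)\big).$$

For j < 0 put $g_j=\mathrm{id}$ and $M_j=I$. The $g_j$ are C-bi-Lipschitz and satisfy $|g_j-\mathrm{id}|\le Cr_{jP}$. By (12) and Remark 2.2(4), $M_j$ is locally Lipschitz off $Z_{(j+1)P}$, with

$$|DM_j|\le C/r_{(j+1)P}. \tag{13}$$

None of these constants depends on P.

Write $M_j=U_jS_j$, where $U_j$ is a rotation and $S_j$ is positive definite. If $\operatorname{dep}(x)=(j+\xi)P$ with j ≥ 0 an integer and 0 < ξ ≤ 1, define

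$$G_t(x)=\big(U_0\cdots U_{j-1}\,S_{j-1}^{\,1-\xi}\,M_j\big)(x). \tag{14}$$

Thus the rotations of all earlier blocks of stages are kept, while the strain of block j − 1 is released as the depth runs through block j. The field $G_t$ is defined almost everywhere, $G_0=I$, and $|G_t^{\pm1}|\le C$.

Let $G_1(Df)^{-1}=US$ be the polar decomposition, and extend the family by

$$G_{1+t}=US^{1-t}Df,\qquad0\le t\le1.$$

Then $G_2=U\,Df$.

At the point x in (14) we have $g_{j+1}(x)=x$ and $r_{jP}(x)>0$. By (12), the point $g_j(x)$ moves with speed at most $CPr_{jP}(x)$ as t varies. It follows from (12) that $M_j(x)$ and $M_{j-1}(x)$ are CP-Lipschitz in t. All the other factors in (14) are rotations. Therefore, almost everywhere,

$$\operatorname{dist}\big(G_{t'}G_t^{-1},SO(2)\big)\le C/m\quad\text{if }t,t'\in[0,2],\ |t-t'|\le m^{-3}. \tag{15}$$

*(c) Behaviour along arcs.* Fix t. Outside a null set, the depth is finite, the chain rule applies to all the maps above, and any two of them that agree on some $Z_n$ have the same derivative there. Call a curve *generic* if it meets this null set in length zero.

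Let γ be a connected union of at most two generic arcs, of total length ℓ. We claim that there are a constant matrix B with $|B^{\pm1}|\le C$ and a C-bi-Lipschitz map H such that

$$\int_\gamma|G_t-B\,DH|\,ds\le C\ell/m. \tag{16}$$

Let n be the least index with $\min_\gamma r_n\le\ell$. Then $r_n\le2\ell$ and dep ≥ n on γ. By Lemma 3.3,

$$n\le\operatorname{dep}\le n+m \tag{17}$$

outside a part of γ of length at most Cℓ/m.

First let t ≤ 1. Choose j ≥ −1 with jP + m < n ≤ (j+1)P + m. For 0 ≤ i < j, minimality of n gives

$$r_{(i+1)P}\ge2^{m+(j-1-i)P}\ell\quad\text{on }\gamma.$$

By (13), the oscillations of $M_0,\dots,M_{j-1}$ on γ have sum at most $C2^{-m}$. Put $\xi_0=\min(1,n/P-j)$. Let B be the value of $U_0\cdots U_{j-1}S_{j-1}^{1-\xi_0}$ at one point of γ, and let $H=g_j\circ g_{j+1}$.

Consider a point that satisfies (17).

- If its depth is at most (j+1)P, then $DH=M_j$ and $|\xi-\xi_0|\le m/P$.
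- Otherwise its depth lies in $((j+1)P,(j+1)P+2m]$, and $1-\xi_0\le m/P$. In this case $DH=M_jM_{j+1}$, and (14) gives $G_t=U_0\cdots U_{j-1}M_jM_{j+1}+O(m/P)$.

In both cases $|G_t-B\,DH|\le C/m$. This proves (16) for t ≤ 1.

Now let t = 1. At almost every point satisfying (17), we have DH = Df if j ≤ 0, and

$$DH=(Df_{jP}\circ H)^{-1}Df$$

if j ≥ 1. By (12) and Remark 2.2(4), the first factor oscillates by at most $C2^{-m}$ on γ. So $G_1(Df)^{-1}$ is within C/m of a constant matrix in mean on γ. The maps $US\mapsto US^{1-t}$ are uniformly Lipschitz on compact sets of matrices with positive determinant. Hence (16) holds for 1 ≤ t ≤ 2, with H = f.

*(d) Integration.* Consider a closed path in a square lattice whose lines are generic. Take a shortest subpath $\gamma_1$ of positive length, with endpoints at vertices, such that the $\ell^1$ distance between its endpoints is at most half its length. Replace it by a shortest L-shaped lattice path $\gamma_2$ with the same endpoints.

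By minimality, either $\gamma_1$ runs along one edge and back, or it is an arc in our sense. In the first case it contributes nothing to $\oint G_t\,dx$. In the second case (16) applies to the loop formed by $\gamma_1$ and $\gamma_2$, and $B\,DH$ has integral zero around that loop.

Each replacement shortens the closed path by at least half the length of $\gamma_1$. Repeating until nothing is left, we obtain

$$\Big|\oint G_t\,dx\Big|\le\frac Cm\cdot\text{length}. \tag{18}$$

Almost every translate of a lattice is generic. So (18) holds for every convolution G of $G_t$ with a smooth compactly supported probability density, on all closed polygons with sides parallel to the axes. For each row $G^i$, put

$$u_i(z)=\inf\int\Big(G^i\cdot dx+\frac Cm\,ds\Big),$$

the infimum being over axis-parallel polygons from 0 to z. By (18) it is finite, and its partial derivatives are within C/m of the entries of $G^i$. Letting the convolution scale tend to zero, we obtain a Lipschitz map $h_t$ with

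$$|Dh_t-G_t|\le C/m\quad\text{a.e.} \tag{19}$$

We take $h_0=\mathrm{id}$. For almost every pair x, y, apply (16) to the segment [x, y]. This gives

$$\big|h_t(y)-h_t(x)-B(H(y)-H(x))\big|\le C|x-y|/m.$$

For large m, it follows that $h_t$ is C-bi-Lipschitz.

Let t run through the multiples of $m^{-3}$ in [0, 2]. By (15) and (19), each consecutive quotient $h_{t'}\circ h_t^{-1}$ has derivative almost everywhere within C/m of SO(2). So does $f\circ h_2^{-1}$, because $G_2=U\,Df$. These maps are bi-Lipschitz homeomorphisms of the plane, so they and their inverses are (1 + C/m)-Lipschitz. Their composition is f.

*(e) Removing the normalization.* For the original map we have shown that

$$f=f_0\circ A_N\circ\cdots\circ A_1,\qquad N=2m^3+1,$$

where each $A_i$ is (1 + C/m)-bi-Lipschitz, $f_0$ is C-bi-Lipschitz, and $|D^2f_0|\le C/R_0$. Insert translations so that every factor fixes 0, and let $R_0\to\infty$.

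By the Arzelà–Ascoli theorem, we obtain the same factorization with $f_0$ linear. Polar decomposition splits this linear map into an isometry and m maps that are (1 + C/m)-bi-Lipschitz. This completes the proof. □

**Remark 3.2.** 1) The constant C(L) comes from compactness arguments and is not explicit. The exponent 3 is not claimed to be sharp. A linear stretch shows that at least $\log L/\log(1+\varepsilon)$ factors may be needed.

2) The argument is two-dimensional. Apart from uniformization, it uses the fact that a line separates the plane, which is what gives the convex constraint (7). Nothing is asserted in higher dimensions.

3) By Example 1.1, the maps η in Theorem 3.1(2) cannot in general all be taken equal to x − y.

## 4. Conclusions

We have shown that every L-bi-Lipschitz map of the Euclidean plane is a composition of near-isometries, with a number of factors that depends only on L and the prescribed distortion. In the plane, this removes both the smoothness required in [7] and the exceptional set allowed in [8].

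For the (A, η, m)-monotonicity framework, the result is structural and does not by itself give convergence of a proximal iteration. It shows that all planar kernels, including the composite kernels $A\circ B$ of [3], are generated under composition by kernels whose condition numbers are arbitrarily close to the classical value 1.

## REFERENCES

[1] H. Y. Lan, "A Class of Nonlinear (A, η)-Monotone Operator Inclusion Problems with Relaxed Cocoercive Mappings," *Advances in Nonlinear Variational Inequalities*, Vol. 9, No. 2, 2006, pp. 1-11.

[2] R. U. Verma, "A General Framework for the Over-Relaxed A-Proximal Point Algorithm and Applications to Inclusion Problems," *Applied Mathematics Letters*, Vol. 22, No. 5, 2009, pp. 698-703.

[3] F. Li, "On Over-Relaxed Proximal Point Algorithms for Generalized Nonlinear Operator Equation with (A, η, m)-Monotonicity Framework," *International Journal of Modern Nonlinear Theory and Application*, Vol. 1, 2012.

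[4] F. John, "Rotation and Strain," *Communications on Pure and Applied Mathematics*, Vol. 14, 1961, pp. 391-413.

[5] M. H. Freedman and Z.-X. He, "Factoring the Logarithmic Spiral," *Inventiones Mathematicae*, Vol. 92, 1988, pp. 129-138.

[6] V. Gutlyanskii and O. Martio, "Rotation Estimates and Spirals," *Conformal Geometry and Dynamics*, Vol. 5, 2001, pp. 6-20.

[7] A. Fletcher and V. Markovic, "Decomposing Diffeomorphisms of the Sphere," *Bulletin of the London Mathematical Society*, Vol. 44, 2012, pp. 599-609.

[8] G. C. David, M. Romney and R. Schul, "Factorization and Piecewise Affine Approximation of Bi-Lipschitz Mappings on Large Sets," arXiv preprint, 2024.

[9] A. Douady and C. J. Earle, "Conformally Natural Extension of Homeomorphisms of the Circle," *Acta Mathematica*, Vol. 157, 1986, pp. 23-48.

[10] C. J. Earle and C. McMullen, "Quasiconformal Isotopies," in *Holomorphic Functions and Moduli I*, Springer, New York, 1988, pp. 143-154.

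[11] D. Burago and B. Kleiner, "Separated Nets in Euclidean Space and Jacobians of BiLipschitz Maps," *Geometric and Functional Analysis*, Vol. 8, 1998, pp. 273-282.

[12] G. Alberti, M. Csörnyei and D. Preiss, "Structure of Null Sets in the Plane and Applications," in *European Congress of Mathematics*, European Mathematical Society, Zürich, 2005, pp. 3-22.

[13] F. Hernandez and D. Spector, "Fractional Integration and Optimal Estimates for Elliptic Systems," *Calculus of Variations and Partial Differential Equations*, Vol. 63, 2024.

[14] D. A. Hejhal, "Universal Covering Maps for Variable Regions," *Mathematische Zeitschrift*, Vol. 137, 1974, pp. 7-20.

[15] K. Astala, T. Iwaniec and G. Martin, *Elliptic Partial Differential Equations and Quasiconformal Mappings in the Plane*, Princeton University Press, Princeton, 2009.
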